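\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{FedCE: Towards the Limits of Local Update Completion in Federated Learning via an Arcsine Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In system-heterogeneous Federated Learning (FL), a fraction $\rho$ of the devices may stop after only $k$ of the $E$ requested local SGD steps. FedLGA proposed completing their updates without further gradient evaluations. We determine how accurately this can be done. Let $\sigma_g$ be the data-heterogeneity, and let $\varepsilon\le\sigma_g$ measure gradient noise and the deviation of the losses from quadratics. For learning rate $\eta=1/L$ and $\log(\sigma_g/\varepsilon)\le k^{2/3}$, the minimax error of the aggregated update is, up to logarithmic factors,
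\[
\rho\,\eta E\,\sigma_g^{1-\gamma}\varepsilon^{\gamma},\qquad \gamma=\frac2\pi\arcsin\frac kE .
\]
This is one regime of an explicit formula that we prove for all $0\le\varepsilon\le\sigma_g$, uniformly for $k/E$ bounded away from one. The upper bound is attained by a new algorithm, FedCE, in which each device keeps one running weighted sum of its iterates. The lower bound holds for convex losses and for aggregators that see every iterate of every device. In contrast, rules that receive only the last iterates are no better in the worst case, up to a constant, than discarding the slow devices.
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) \cite{mcmahan} alternates between local training on remote devices and averaging on an aggregator. When a round has a deadline, slow devices return unfinished updates. Their data differ from the data of the fast devices, so both using these updates as they are and dropping them bias the joint model \cite{fedprox,fednova}.

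Li, Qu, Tang and Lu \cite{fedlga} cast this difficulty as an estimation problem: recover the update that a slow device would have sent had it finished. Their algorithm, FedLGA, corrects the truncated update by a Taylor expansion anchored at the mean model of the finished devices. The rescaling in FedNova \cite{fednova} and the guessed steps of GeL \cite{gel} serve a similar purpose. These works analyze particular rules. To our knowledge, none asks the prior question: \emph{how much does an interrupted SGD run reveal about its own continuation?}

A Taylor expansion suggests an error proportional to the third derivative $M$ of the loss. Averaging over $K_1$ slow devices suggests a noise term of order $K_1^{-1/2}$. At learning rate $1/L$, no rule achieves either. If the slow devices stop halfway, the correct orders are $M^{1/3}$ and $K_1^{-1/6}$. Our contributions are as follows.
\begin{itemize}
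\item We give an algorithm, Federated Checkpoint Extrapolation (FedCE), with closed-form weights. It leaves the local SGD run unchanged and needs no additional gradients.
\item We prove a matching lower bound for all aggregators. The two bounds give the arcsine law above. They also show that a run can be extended by a factor of order $\min\{k,\log(\sigma_g/\varepsilon)\}$ and no further.
\item We show that last iterates alone give no worst-case improvement in order over discarding the slow devices, even for noiseless quadratics.
\end{itemize}
The exponent $\gamma$ is known from the work of Brown and Grabovsky \cite{bg} on scalar completely monotone functions observed on an interval. What is new here is that it governs nonlinear stochastic training, together with the non-asymptotic formula for finitely many steps.

Sec.~\ref{sec:form} formulates the problem, Sec.~\ref{sec:alg} presents FedCE, and Sec.~\ref{sec:ana} states the bounds. Sec.~\ref{sec:rel} discusses earlier work and Sec.~\ref{sec:con} concludes. All proofs are in the Appendix. The paper is theoretical and reports no experiments.

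\section{Background and Problem Formulation}\label{sec:form}
\subsection{Federated Learning Objective}
The joint objective is $f=\frac1N\sum_{i=1}^NF_i$. We study one round. The aggregator sends a model $w$ to a set $\cK$ of $K$ devices, and device $i$ runs
\[
w_{i,0}=w,\qquad w_{i,t+1}=w_{i,t}-\eta\nabla F_i(w_{i,t},\mathcal B_{i,t}),\qquad \Delta_{i,t}=w_{i,t}-w,
\]
with mini-batches $\mathcal B_{i,t}$. If all devices finished, the aggregated update would be $\bar\Delta=\frac1K\sum_{i\in\cK}\Delta_{i,E}$.

\subsection{Problem Formulation}
As in \cite{fedlga}, $\cK$ consists of a set $\cK_1$ of $K_1=\rho K$ slow devices and a set $\cK_2$ of $K_2$ finished devices. A slow device stops after $E_i$ steps, where $k\le E_i<E$. In the notation of \cite{fedlga}, $k=E-\tau_{max}+1$. The two sets and the numbers $E_i$ do not depend on the mini-batches.

A \emph{completion rule} is a possibly randomized estimate $\hat\Delta$ of $\bar\Delta$. It may use the problem parameters and all iterates and stochastic gradients computed in the round. The minimax error is
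\[
\cR=\inf_{\hat\Delta}\ \sup\ \EE\|\hat\Delta-\bar\Delta\|,
\]
where the supremum is over the dimension, the numbers $E_i$, and all objectives and gradient noise that satisfy the assumptions of Sec.~\ref{sec:ana}. We write $\cR_{\rm end}$ for the same quantity when each device reveals only its last iterate and its step count, as in the protocol of FedLGA.

Throughout, $\alpha\in(0,1)$ is fixed, $5\le k\le\alpha E$, and $0<\rho\le\alpha$. Positive constants $c,C$ depend only on $\alpha$ and may change between occurrences. We put
\[
r=E/k,\qquad q=1+1/E,\qquad \gamma=\tfrac2\pi\arcsin(1/r).
\]

\section{Proposed Algorithm: FedCE}\label{sec:alg}
\subsection{Design Motivation}
On a convex quadratic with $\eta L\le 1$, the gradient at step $t$ is a combination of decaying exponentials in $t$. The trajectory therefore extends analytically to the right half-plane, and it can be extrapolated from a set of checkpoints. More checkpoints reduce the extrapolation error, but they amplify noise and nonlinearity. Potential theory balances the two effects, subject to the constraint that each step provides at most one checkpoint.

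\subsection{Checkpoints and Weights}
Let $\cG(z,x)=\log\left|\frac{z+x}{z-x}\right|$. For $0\le\beta\le\frac12$, define
\[
p_\beta(x)=\frac2\pi\arcsin\min\Big\{1,\frac{\beta}{x\sqrt{1-x^2}}\Big\},\qquad
u_\beta(z)=\int_0^1\cG(z,x)p_\beta(x)\,dx,\qquad \ell(\beta)=\max_{z>0}u_\beta(z).
\]
By Lemma~\ref{lem:pot}, $\ell$ increases continuously from $0$ to $\ell_*=2\log(1+\sqrt2)$. For an integer $\kappa\ge1$, let $\mu$ be the measure on $[0,\kappa]$ with density $p_\beta(x/\kappa)$, and set
\begin{equation}\label{eq:S}
S=\big\{s\in\{1,\dots,\kappa\}:\lfloor\mu([0,s])\rfloor>\lfloor\mu([0,s-1])\rfloor\big\},\qquad
B(z)=\prod_{s\in S}\frac{z-s}{z+s}.
\end{equation}
FedCE has one parameter $\Lambda\in[0,\infty]$, which is specified in \eqref{eq:eps}. Put $\bar\Lambda=\min\{\Lambda,k\ell_*\}$, and use \eqref{eq:S} with
\begin{equation}\label{eq:tune}
\kappa=k-4,\qquad k\ell(\beta)=\max\{0,\bar\Lambda-5\log(2+\bar\Lambda)\}.
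\end{equation}
With $T=E-4$, the weights are
\begin{equation}\label{eq:a}
a_{s+4}=\frac{q^{T-s}B(T)}{(T-s)B'(s)}\Big(\frac{2T}{T+s}\Big)^3\quad(s\in S),\qquad a_t=0\ \text{ for all other }t.
\end{equation}
The shift by four steps provides the regularity needed in Lemma~\ref{lem:mat}.

\subsection{Algorithm of FedCE}
In Algorithm~\ref{alg}, every device predicts its own final update from its first $k$ steps. The finished devices reveal the error of that prediction, and the aggregator uses their mean error to correct the slow devices. Using the finished devices as an anchor is an idea of FedLGA. The added cost is one accumulator per device and one more uploaded vector per finished device.

\begin{algorithm}[h]
\caption{FedCE: one round}\label{alg}
\begin{algorithmic}[1]
\STATE The aggregator sends $w$ and the weights \eqref{eq:a} to all devices in $\cK$.
\STATE Each device runs SGD and accumulates $\tilde\Delta_i=\sum_{t\le k}a_t\Delta_{i,t}$.
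\STATE Each device returns $\tilde\Delta_i$. Finished devices also return $\Delta_{i,E}$.
\STATE For $i\in\cK_1$, set $\hat\Delta_i=\tilde\Delta_i+\frac1{K_2}\sum_{j\in\cK_2}(\Delta_{j,E}-\tilde\Delta_j)$.
\STATE Output $\hat\Delta=\frac1K\big(\sum_{i\in\cK_1}\hat\Delta_i+\sum_{j\in\cK_2}\Delta_{j,E}\big)$.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec:ana}
\begin{assumption}[Curvature]\label{as:1}
We have $\eta L\le1$, and $-\min\{L,\frac1{\eta E}\}I\preceq\nabla^2F_i\preceq LI$ everywhere.
\end{assumption}
\begin{assumption}[Stochastic gradients]
The mini-batches are independent. The stochastic gradients are unbiased and have variance at most $\sigma_l^2$.
\end{assumption}
\begin{assumption}[Data-heterogeneity]
Everywhere, $\|\nabla F_i-\nabla f\|\le\sigma_g$, where $\sigma_g>0$. At the broadcast model, $\|\nabla F_i(w)\|\le G$, where $G\ge\max\{\sigma_g,\sigma_l/\sqrt E\}$.
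\end{assumption}
\begin{assumption}[Taylor remainder]\label{as:4}
Each $\nabla^2F_i$ is $M$-Lipschitz in operator norm.
\end{assumption}
These follow the assumptions of \cite{fedlga}, with a name $G$ for the initial gradient size and an added bound on negative curvature. That bound holds for convex losses. It also holds for all $L$-smooth losses at the learning rates analyzed in \cite{fedlga}. Define
\begin{equation}\label{eq:eps}
\varepsilon=M(\eta EG)^2+\frac{\sigma_l}{\sqrt{K_1E}},\qquad \Lambda=\log\frac{\sigma_g}{\varepsilon}.
\end{equation}
All results below suppose Assumptions~\ref{as:1}--\ref{as:4} and $\varepsilon\le\sigma_g$. They are expressed through the exponent
\begin{equation}\label{eq:Psi}
\Psi=\Psi(\Lambda)=k\,u_\beta(r)=2k\int_{r}^\infty\operatorname{arsinh}\frac{\beta}{x\sqrt{x^2-1}}\,dx,
\qquad\text{where } k\ell(\beta)=\bar\Lambda.
\end{equation}

\subsection{Upper and Lower Bounds}
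\begin{theorem}\label{th:up}
FedCE satisfies $\EE\|\hat\Delta-\bar\Delta\|\le C\rho\eta E\sigma_g\,(1+\Psi)^5e^{-\Psi}$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

\begin{theorem}\label{th:low}
There is a constant $C_0=C_0(\alpha)$ with the following property. If
\begin{equation}\label{eq:stiff}
\eta L=1\qquad\text{or}\qquad \eta Lk\ge C_0(1+\Lambda+\log r)^2,
\end{equation}
then $\cR\ge\rho\eta E\sigma_g\,(2+\Psi)^{-C}e^{-\Psi}$. This holds already for convex objectives in dimension at most $E+3$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

Thus, under \eqref{eq:stiff},
\[
\log\frac{\rho\eta E\sigma_g}{\cR}=\Psi+O\big(\log(2+\Psi)\big),
\]
uniformly in all parameters other than $\alpha$. The next two corollaries follow by inserting the estimates of Lemma~\ref{lem:pot}(iii).

\begin{corollary}[Arcsine law]\label{co:arc}
If \eqref{eq:stiff} holds and $\Lambda\le k^{2/3}$, then
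\[
(2+\Lambda)^{-C}\le\frac{\cR}{\rho\eta E\,\sigma_g^{1-\gamma}\varepsilon^\gamma}\le(2+\Lambda)^C .
\]
\end{corollary}

\begin{corollary}[Prediction horizon]
Let \eqref{eq:stiff} hold and let $0<\delta\le c$. For $\cR\le\delta\rho\eta E\sigma_g$, it is sufficient that $E/k\le c\min\{k,\Lambda\}/\log(1/\delta)$, and it is necessary that $E/k\le C\min\{k,\Lambda\}/\log(1/\delta)$.
\end{corollary}

\begin{remark}
The two kinds of heterogeneity play different roles. Data-heterogeneity sets the scale of the error, and the completed fraction $k/E$ sets the exponent. For $k=E/2$ we have $\gamma=1/3$, which gives the orders $M^{1/3}$ and $K_1^{-1/6}$ in the range of Corollary~\ref{co:arc}.
\end{remark}

\begin{remark}
Decreasing $\varepsilon$ stops helping at $\varepsilon/\sigma_g=(1+\sqrt2)^{-2k}$. From there on, $\Psi=\int_0^k\log\frac{E+x}{E-x}\,dx$, which is close to $k^2/E$ when $k\ll E$. This is the classical exponent for approximating $x^E$ on $[0,1]$ by polynomials of degree $k$ \cite{nr}. Formula \eqref{eq:Psi} describes the whole transition between it and the arcsine law.
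\end{remark}

\subsection{Last Iterates and Small Learning Rates}
\begin{theorem}\label{th:end}
(i) If $\eta LE\ge1$, then $c\rho\eta E\sigma_g\le\cR_{\rm end}\le C\rho\eta E\sigma_g$. The upper bound is attained by averaging only the finished devices. The lower bound holds for noiseless convex quadratics in one dimension.

(ii) If $\eta LE\le1$, then $\cR\le C\rho\eta E\,(4er)^p(\varepsilon+\sigma_g/p!)$ for every integer $1\le p\le k$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:end}.\end{proof}

\begin{remark}
Lemma~A of \cite{fedlga} bounds the completion error of FedLGA by a multiple of $M$. Part (i), applied with $M=0$, shows that such a bound cannot hold in general. Supplying the exact last gradient to FedLGA does not change this: on the instances in the proof, its correction points backwards for every positive Hessian estimate.
\end{remark}

\begin{remark}
Part (ii) shows that Theorem~\ref{th:low} needs some condition like \eqref{eq:stiff}. Fix $r$, let $\Lambda\to\infty$ with $k\ge\Lambda$, and take the least $p$ with $p!\ge e^\Lambda$. Then $p=O(\Lambda/\log\Lambda)$, and the bound becomes $\rho\eta E\sigma_g(\varepsilon/\sigma_g)^{1-o(1)}$. So at the small learning rates of \cite{fedlga}, a nearly linear dependence on $M$ is attainable from checkpoints.
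\end{remark}

\begin{table}[h]
\centering
\caption{Worst-case error divided by $\rho\eta E$, in the range of Corollary~\ref{co:arc}.}
\begin{tabular}{lll}
\toprule
Rule & Data from a slow device & Error\\
\midrule
Discard slow devices & none & $\Theta(\sigma_g)$\\
Any last-iterate rule, e.g.\ \cite{mcmahan,fednova,fedlga} & last iterate, step count & $\Omega(\sigma_g)$\\
Any rule & all iterates & $\tilde\Omega(\sigma_g^{1-\gamma}\varepsilon^\gamma)$\\
FedCE & one weighted sum & $\tilde O(\sigma_g^{1-\gamma}\varepsilon^\gamma)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:rel}
Unequal local work has been treated by proximal terms \cite{fedprox}, normalization \cite{fednova}, Taylor correction \cite{fedlga}, and gradient-free momentum steps \cite{gel}. These papers study the convergence of the resulting methods and do not give lower bounds for completion. Line~4 of Algorithm~\ref{alg} is a control variate, a device familiar in FL from SCAFFOLD \cite{scaffold}.

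Nonlinear acceleration \cite{rna,srna,barre} also combines stored iterates, with the aim of estimating their limit. Our proof of Theorem~\ref{th:up} shares its first step with that literature: noise and nonlinearity are treated as perturbations of a linear recursion. Our target is an iterate at a finite horizon. Theorem~\ref{th:low} shows that for this target the perturbative treatment loses almost nothing.

The closest mathematical result is that of Brown and Grabovsky \cite{bg}. They consider completely monotone functions that agree to relative precision $\epsilon$ in $L^2(0,1)$. They prove that the worst discrepancy at a fixed $x_0\ge1$ has exponent $\frac2\pi\arcsin(1/x_0)$ as $\epsilon\to0$. Demanet and Townsend \cite{dt} obtain fractional powers for functions analytic in an ellipse, under an oversampling condition. Our setting requires three further things. The samples are confined to $k$ integers, so the exponent changes when $\varepsilon$ is small. The bounds must be uniform in the horizon. Finally, an adversary cannot perturb the observations freely, since they must be an exact SGD trajectory of an admissible objective.

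Several tools are classical. Equilibrium measures with a density constraint were introduced by Rakhmanov \cite{rakh}, and their representation as superpositions of unconstrained ones follows the approach of \cite{br}. Contour integrals against Blaschke products are standard in M\"untz approximation \cite{be}. Rare large noise is a standard device in lower bounds for mean estimation \cite{dllo}. We prove the versions that we use.

\section{Conclusions}\label{sec:con}
Under \eqref{eq:stiff}, we determined the minimax error of completing interrupted local updates, up to powers of the logarithm of the relative error. One weighted sum per device attains it, and last iterates do not. The sharp exponent remains open for learning rates between those of Theorem~\ref{th:end}(ii) and \eqref{eq:stiff}. Our lower bound concerns a single round. Its noise has bounded variance but is far from Gaussian, so memory across rounds or stronger noise assumptions may permit smaller errors.

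\appendices
\section{Proof of Theorem \ref{th:up}}\label{ap:up}
We use Lemmas~\ref{lem:pot}--\ref{lem:mat} of Appendix~\ref{ap:aux}.

\emph{Step 1: linearization.} Let $g_i=\nabla F_i(w)$, $H_i=\nabla^2F_i(w)$, $X_i=I-\eta H_i$, and $\Delta^\circ_{i,t}=-\eta\sum_{n<t}X_i^ng_i$. The spectrum of $X_i$ lies in $[0,q]$, and the map $v\mapsto v-\eta\nabla F_i(v)$ is $q$-Lipschitz. Hence
\[
\EE\|\Delta_{i,t+1}\|^2\le\EE(q\|\Delta_{i,t}\|+\eta G)^2+\eta^2\sigma_l^2\le q^3\,\EE\|\Delta_{i,t}\|^2+(2E+1)\eta^2G^2,
\]
and so $\EE\|\Delta_{i,t}\|^2\le C(\eta EG)^2$ for $t\le E$. We also have
\[
\Delta_{i,t}-\Delta_{i,t}^\circ=-\eta\sum_{n<t}X_i^{t-1-n}(\xi_{i,n}+R_{i,n}),
\]
where the $\xi_{i,n}$ are the gradient noises and $\|R_{i,n}\|\le\frac M2\|\Delta_{i,n}\|^2$. The noise terms are orthogonal in $L^2$, and $K_2\ge cK_1$. So the average of $\Delta_{i,t}-\Delta^\circ_{i,t}$ over either $\cK_1$ or $\cK_2$ has expected norm at most $C\eta E\varepsilon$.

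The error $\hat\Delta-\bar\Delta$ equals $\rho$ times the difference between the averages of $\Delta_{i,E}-\tilde\Delta_i$ over $\cK_2$ and over $\cK_1$. For a pair of devices, write $d_t=\Delta^\circ_{i,t}-\Delta^\circ_{j,t}$. For any choice of weights, we obtain
\begin{equation}\label{eq:master}
\EE\|\hat\Delta-\bar\Delta\|\le\rho\max_{i,j}\Big\|d_E-\sum_ta_td_t\Big\|+C\rho\eta E\varepsilon\Big(1+\sum_t|a_t|\Big).
\end{equation}
The gradient of $F_i-F_j$ is bounded by $2\sigma_g$, and its Hessian is $2M$-Lipschitz. Taylor's formula gives $\|H_i-H_j\|\le4\sigma_g/\tau+M\tau$ for every $\tau>0$. Optimizing over $\tau$,
\begin{equation}\label{eq:sim}
\|g_i-g_j\|\le2\sigma_g,\qquad G\|X_i-X_j\|\le4\eta G\sqrt{M\sigma_g}\le4\sigma_g/E .
\end{equation}

\emph{Step 2: extrapolation.} Let $\Phi_z(x)=(1-x^{z+4})/(1-x)$, with $\Phi_z(0)=1$ and $\Phi_z(1)=z+4$. Put
\[
h(z)=-\eta q^{-z}\big(\Phi_z(X_i)g_i-\Phi_z(X_j)g_j\big).
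\]
This function is entire, it is $O(1+|z|)$ for $\operatorname{Re}z\ge0$, and $q^sh(s)=d_{s+4}$ for integers $s\ge0$. Lemma~\ref{lem:mat} and \eqref{eq:sim} give
\[
\|h(\ii y)\|\le C\eta\sigma_g(1+|y|+y^2/E)\le C\eta\sigma_g(T^2+y^2)/T.
\]
Apply the residue theorem in the right half-plane to $\frac{h(z)}{B(z)(z-T)}\big(\frac{2T}{z+T}\big)^3$. Its poles there lie in $S\cup\{T\}$, and \eqref{eq:a} yields
\[
d_E-\sum_ta_td_t=\frac{q^TB(T)}{2\pi}\int_{\mathbb R}\frac{h(\ii y)}{B(\ii y)}\,\frac{8T^3\,dy}{(T+\ii y)^3(T-\ii y)} .
\]
Since $|B(\ii y)|=1$, it follows that
\begin{equation}\label{eq:bias}
\Big\|d_E-\sum_ta_td_t\Big\|\le C\eta E\sigma_gB(T).
\end{equation}

\emph{Step 3: balancing.} Let $D=2+\kappa\beta$, which is at most $2+\bar\Lambda$. Since $T-s\ge(1-\alpha)E$, Lemma~\ref{lem:nodes}(i),(ii) give $\sum|a_t|\le CD^5e^{\kappa\ell(\beta)}B(T)$. By \eqref{eq:tune}, either $S$ is empty or $D^5e^{\kappa\ell(\beta)}\le e^{\bar\Lambda}$. In both cases, $\varepsilon\sum|a_t|\le C\sigma_gB(T)$.

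Next, Lemma~\ref{lem:nodes}(i) and Lemma~\ref{lem:pot}(ii),(iii) give
\[
-\log B(T)\ge k\,u_\beta(r)-C\ge\Psi-5\gamma\log(2+\bar\Lambda)-C\ge\Psi-5\log(1+\Psi)-C.
\]
Finally, $\varepsilon\le\sigma_ge^{-\Psi}$. Inserting these bounds and \eqref{eq:bias} into \eqref{eq:master} proves the theorem. \qed

\section{Proof of Theorem \ref{th:low}}\label{ap:low}
Replacing $F_i$ by $\eta F_i$ and translating, we may assume $\eta=1$ and $w=0$. We construct a run that stays in a hyperplane for $k$ steps and then leaves it. Its mirror image produces the same observations. Take $\lambda_n,\nu_n,\varphi,\psi_t$ from Lemma~\ref{lem:key}, with a small absolute constant $c_0$, and discard the terms with $\nu_n=0$.

\emph{Step 1: the quadratic part.} Put $\sigma=\sigma_g/16$ and
\[
A_n=1-e^{-\lambda_n},\quad \pi_n=|\nu_n|\sqrt{E(e^{\lambda_n}-1)},\quad
b_n=\sqrt{\frac{A_ne^{-\lambda_n}\pi_n}{8E}},\quad g_n=-\frac{\sigma A_n\nu_n}{b_n}.
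\]
Let $A=\operatorname{diag}(A_n)$, $b=(b_n)$, $g=(g_n)$, and $g_*=\sigma\sum_n\nu_n$. Since $g_n^2=8\sigma^2\pi_n$, Lemma~\ref{lem:key}(a) gives $\|g\|+|g_*|\le\sigma_g/4$, and
\begin{equation}\label{eq:schur}
\sum_n\frac{b_n^2}{A_n}\le\frac1{8E},\qquad\sum_n\frac{b_n^2}{L-A_n}\le\frac1{8E}.
\end{equation}
The second bound uses $L-A_n=e^{-\lambda_n}$ if $L=1$, and $L-A_n\ge A_n$ otherwise. For $(x,y,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$, let
\[
Q=\tfrac12x^\top Ax-y\,b^\top x+\frac{y^2}{8E}+\frac{z^2}{2E}-\frac{Gz}2,\qquad F^\circ=Q-g^\top x-g_*y.
\]
Put $R=EG$. With $y$ frozen at zero, gradient descent on $F^\circ$ visits $\bar v_t=(\bar x_t,0,\bar z_t)$, where
\[
\bar x_t=A^{-1}\big(I-(I-A)^t\big)g,\qquad\bar z_t=\tfrac R2\big(1-(1-1/E)^t\big).
\]
Along this path, $-\partial_yF^\circ(\bar v_t)=b^\top\bar x_t+g_*=\sigma\sum_n\nu_ne^{-\lambda_nt}$.

\emph{Step 2: cancelling the early force.} The coordinate $z$ serves as a clock. Fix a smooth compactly supported function $\vartheta$ with $\vartheta(v)=\log(1-v)$ on $[0,\frac34]$. Let $\theta(z)=\vartheta(2z/R)/\log(1-1/E)$. Then $\theta(\bar z_t)=t$ for $t\le E$, and $|\theta^{(j)}|\le CER^{-j}$ for $j\le3$, with $C$ absolute. Define
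\[
\Omega=\sigma R\sin(y/R)\,\varphi(\theta(z)),\qquad F=F^\circ+\Omega.
\]
By Lemma~\ref{lem:key}(b) and the chain rule, for $c_0$ small enough,
\begin{equation}\label{eq:Om}
\|\nabla^j\Omega\|\le\varepsilon R^{1-j}/8\qquad(j=1,2,3).
\end{equation}
In particular, $\|\nabla^2\Omega\|\le1/(8E)$, and this Hessian acts only on $(y,z)$. By \eqref{eq:schur},
\[
-\frac{y^2}{8E}\le x^\top Ax-2y\,b^\top x\le L\|x\|^2+\frac{y^2}{8E}.
\]
As $LE\ge2$, the functions $Q$, $F^\circ$ and $F$ are all convex and $L$-smooth.

\emph{Step 3: the run leaves the hyperplane.} Let $v_t=(x_t,y_t,z_t)$ be gradient descent on $F$ from zero, and let $P=\sigma\sum_{t<E}\psi_t$. A gradient step on $F$ maps $\bar v_t$ to $\bar v_{t+1}+(0,\sigma\psi_t,0)$, and it is nonexpansive. By Lemma~\ref{lem:key}(c), $v_t=\bar v_t$ for $t\le k$, and $\|v_t-\bar v_t\|\le P$ for $t\le E$.

Since $x_t-\bar x_t=\sum_{j<t}(I-A)^{t-1-j}b\,y_j$, \eqref{eq:schur} gives $|b^\top(x_t-\bar x_t)|\le P/(8E)$. Hence
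\[
y_{t+1}-y_t=\sigma\psi_t+b^\top(x_t-\bar x_t)-\frac{y_t}{4E}-\big[\partial_y\Omega(v_t)-\partial_y\Omega(\bar v_t)\big]\ge\sigma\psi_t-\frac P{2E}.
\]
Summing over $t<E$ gives $y_E\ge P/2$.

\emph{Step 4: two indistinguishable networks.} Let $E_i=k$ on $\cK_1$. All other devices have objective $Q$ and no noise, so their iterates keep $x=0$ and $y=0$. For the slow devices there are two cases.
\begin{itemize}
\item If $MR^2\ge\varepsilon/2$, they have objective $F$ and no noise. Assumption~\ref{as:4} follows from \eqref{eq:Om}.
\item Otherwise $\sigma_l^2\ge K_1E\varepsilon^2/4$. They then have objective $F^\circ$ and stochastic gradient $\nabla F^\circ+\zeta\nabla\Omega$. Here $\zeta=1-2K_1E$ with probability $1/(2K_1E)$, and $\zeta=1$ otherwise. This gradient is unbiased, with variance at most $2K_1E\varepsilon^2/64\le\sigma_l^2$. With probability at least $\frac12$, all $K_1E$ draws equal $1$.
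\end{itemize}
In both cases, the gradients of any two objectives differ by at most $\sigma_g/2$, and their norms at zero are at most $G$. So all assumptions hold. With probability at least $\frac12$, every slow device follows $v_0,\dots,v_E$ when run to the end.

Apply the reflection $y\mapsto-y$ to the whole network, keeping the same draws. On the event above, the two networks produce identical observations, and their values of $\bar\Delta$ differ by $2\rho y_E$. By the triangle inequality, the two expected errors of any rule sum to at least $\rho y_E$. Thus $\cR\ge\rho P/4$, and Lemma~\ref{lem:key}(c) finishes the proof. \qed

\section{Proof of Theorem \ref{th:end}}\label{ap:end}
(i) With $S=\emptyset$, Algorithm~\ref{alg} averages the finished devices. The upper bound then follows from \eqref{eq:master} and \eqref{eq:bias} with $B=1$.

For the lower bound, take $\eta=1$, $w=0$ and $E_i=k$. Put $x=1-1/E$ and $\theta=\frac1k\sum_{t<k}x^t$. In the first network, the slow devices have objective $v\mapsto-\theta\sigma_gv$ and the others have objective $0$. In the second, the objectives are $v^2/(2E)-\sigma_gv$ and $v^2/(2E)$. All last iterates agree between the two networks. The completed slow updates differ by
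\[
\sigma_g\sum_{t=k}^{E-1}(\theta-x^t)\ge\sigma_g\sum_{t=k}^{E-1}(x^{k-1}-x^t)\ge\frac{\sigma_g(E-k)^2}{8E},
\]
where we used $x^E\ge\frac14$. The triangle inequality gives the claim.

(ii) Let $m=\lfloor k/p\rfloor\ge k/(2p)$. In \eqref{eq:master}, use the Lagrange weights that extrapolate from $0,m,\dots,pm$ to $E$. They satisfy $\sum|a_t|\le(2E/m)^p/p!\le(4er)^p$. We have
\[
\Delta^\circ_{i,t}=-\eta\sum_{n\ge1}\binom tn(-\eta H_i)^{n-1}g_i,
\]
and the terms with $n\le p$ are extrapolated exactly. By \eqref{eq:sim} and $\|\eta H_i\|\le1/E$, the $n$-th term of $d_t$ has norm at most $4\eta E\sigma_g/(n-1)!$ for $t\le E$. The terms with $n>p$ therefore total at most $8\eta E\sigma_g/p!$, and \eqref{eq:master} gives the claim. \qed

\section{Proof of Key Lemma}
\begin{lemma}\label{lem:key}
Fix $c_0>0$, and allow constants to depend on it. Let $\eta=1$ and let \eqref{eq:stiff} hold. There are $d\le E+1$, numbers $\lambda_1,\dots,\lambda_d>0$ and $\nu_1,\dots,\nu_d\in\mathbb R$, and a smooth $\varphi:\mathbb R\to\mathbb R$ such that:
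\begin{enumerate}
\item[(a)] $\sum_n|\nu_n|\big(1+\sqrt{E(e^{\lambda_n}-1)}\big)\le1$, and all $\lambda_n\le L/2$ unless $L=1$.
\item[(b)] $|\varphi^{(j)}|\le c_0e^{-\Lambda}E^{-j}$ for $0\le j\le3$.
\item[(c)] The numbers $\psi_t=\sum_n\nu_ne^{-\lambda_nt}-\varphi(t)$, for integers $0\le t<E$, are nonnegative. They vanish for $t<k$, and $\sum_t\psi_t\ge E(2+\Psi)^{-C}e^{-\Psi}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: parameters.} Let $c_1=(1-\alpha)/6$ and $Z=r(2+\bar\Lambda)\ge2$. For a constant $C_1$ fixed in Step~3, define $\beta$, $D_0$, $m$ and $\kappa$ by
\[
k\ell(\beta)=\min\{\Lambda+C_1\log Z,\,k\ell_*\},\quad D_0=2+k\beta,\quad m=\lceil c_1k/D_0\rceil,\quad\kappa=k+4(m-1).
\]
Then
\[
\kappa\le(1+2c_1)k\le(1-4c_1)E,\qquad \beta(\kappa-k)\le1,\qquad D_0\le(1+C_1)Z,\qquad E/m\le ZD_0/c_1.
\]
Put $\Psi'=ku_\beta(r)$ and $\Gamma=3+2\Psi'$. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:Psip}
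2k\beta/r\le\Psi'\le\Psi+C_1\big(2+\log(1+\Psi)\big),\qquad\Gamma\le CD_0 .
\end{equation}
Take $B$ from \eqref{eq:S} for these $\kappa,\beta$. Let $t_*=\lceil\kappa x_+\rceil\le\kappa$, with $x_+$ as in Lemma~\ref{lem:pot}, and set
\[
\tilde B(z)=B(z)\frac{z-t_*}{z+t_*},\qquad h(z)=\tilde B(z)\frac{Ez^4}{(z+E)^5}.
\]
Note that $h(t)>0$ for $t>\kappa$.

\emph{Step 2: Laplace representation.} By Lemma~\ref{lem:nodes}(i), the zeros of $\tilde B$ sum to at most $\kappa(3+\kappa\beta)\le\Gamma E$. Also $\tilde B'/\tilde B=\sum_s2s/(z^2-s^2)$, where $s$ runs over these zeros. Hence
\[
|\tilde B'(\ii y)|\le2\Gamma E/y^2,\qquad|\tilde B''(\ii y)|\le4\Gamma^2E^2/y^4+4\Gamma E/|y|^3.
\]
It follows that $|h(\ii y)|\le E/|E+\ii y|$ and $|h''(\ii y)|\le C\Gamma^2E/|E+\ii y|^3$.

The real rational function $h$ vanishes at infinity and has only negative poles. So $h(z)=\int_0^\infty e^{-\lambda z}\phi(\lambda)\,d\lambda$ with $\phi$ real. Plancherel's theorem gives $\int(1+(\lambda E/\Gamma)^4)\phi^2\,d\lambda\le CE$. By Cauchy--Schwarz,
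\begin{equation}\label{eq:tv}
\int_0^\infty\big(1+\sqrt{\lambda E}\big)|\phi(\lambda)|\,d\lambda\le C\Gamma .
\end{equation}

\emph{Step 3: the small part.} Let $\lambda_0=\infty$ if $L=1$, and $\lambda_0=L/2$ otherwise. For integers $t\ge m$, put
\[
h^\circ(t)=\int_0^{\lambda_0}e^{-\lambda t}\phi(\lambda)\,d\lambda,\qquad h_0(t)=h^\circ(t)-h(t)\mathbf 1_{\{t>\kappa\}},
\]
and put $h_0(t)=0$ for $t<m$. Then $|h_0|\le\delta_1+\delta_2$, where $\delta_1=\max_{t\in\{1,\dots,\kappa\}}|h(t)|$ and $\delta_2=C\Gamma e^{-m\lambda_0}$. We claim that $(\delta_1+\delta_2)(E/m)^3$ can be made at most any fixed positive multiple of $e^{-\Lambda}$.

If $\beta=\frac12$, then $\delta_1=0$. Otherwise, Lemma~\ref{lem:nodes}(iii) gives
\[
\delta_1(E/m)^3\le C(1+C_1)^7Z^{10-C_1}e^{-\Lambda},
\]
with $C$ independent of $C_1$. As $Z\ge2$, a large $C_1$ suffices, and we now fix it.

If $L=1$, then $\delta_2=0$. Otherwise let $\Lambda_*=1+\Lambda+\log r$. Then $\log Z\le\Lambda_*$ and $D_0\le C\Lambda_*$, so \eqref{eq:stiff} gives $m\lambda_0\ge cC_0\Lambda_*$. Hence $\delta_2(E/m)^3\le Ce^{(7-cC_0)\Lambda_*}$, and a large $C_0$ proves the claim.

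\emph{Step 4: smoothing.} Let $J=m+J_1+J_2+J_3$, with $J_1,J_2,J_3$ independent and uniform on $\{0,\dots,m-1\}$. The sequence $f_0(t)=\EE h_0(t+J)$, $t\in\mathbb Z$, has $j$-th differences bounded by $(2/m)^j(\delta_1+\delta_2)$ for $j\le3$.

Let $P_t$ be the quadratic that interpolates $f_0$ at $t-1,t,t+1$. Let $\chi$ be a smooth function supported in $(-1,1)$ whose integer translates sum to one. Then $\varphi(\tau)=\sum_t\chi(\tau-t)P_t(\tau)$ interpolates $f_0$. On $[t,t+1]$ it equals $P_t+\chi(\tau-t-1)(P_{t+1}-P_t)$, and $P_{t+1}-P_t$ is half a third difference times $(\tau-t)(\tau-t-1)$. Thus $|\varphi^{(j)}|\le C(\delta_1+\delta_2)m^{-j}$ for $j\le3$. With Step~3, this gives (b).

Define the signed measure $\nu(d\lambda)=\phi(\lambda)\,\EE[e^{-\lambda J}]\,d\lambda$ on $(0,\lambda_0)$. Since $J\ge1$ and $e^\lambda-1\le\lambda e^\lambda$, \eqref{eq:tv} gives
\begin{equation}\label{eq:nu}
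\int\big(1+\sqrt{E(e^\lambda-1)}\big)\,d|\nu|\le C\Gamma.
\end{equation}
For integers $t\ge0$,
\[
\psi_t:=\int e^{-\lambda t}d\nu-\varphi(t)=\EE\big[h(t+J)\mathbf 1_{\{t+J>\kappa\}}\big]\ge0.
\]
As $1\le J\le4m-3$, this vanishes for $t<k$, and $\sum_{t<E}\psi_t\ge\sum_{t=\kappa+1}^Eh(t)$.

\emph{Step 5: the size of the force.} For $E-c_1E/\Gamma\le t\le E$, Lemma~\ref{lem:pot}(ii) and \eqref{eq:Psip} give
\[
\kappa u_\beta(t/\kappa)\le\Psi'+C\beta(\kappa-k)+C\beta(E-t)/r^2\le\Psi'+C.
\]
So $h(t)\ge ce^{-\Psi'}$ for these $t$, by Lemma~\ref{lem:nodes}(i). Therefore $\sum_{t<E}\psi_t\ge cEe^{-\Psi'}/\Gamma$. Divide $\nu$ and $\varphi$ by the right side of \eqref{eq:nu}, which we may take to be at least one. This preserves (b). It gives (a) and, by \eqref{eq:Psip}, also (c), with integrals in place of sums.

Finally, the vector $(\int e^{-\lambda t}d\nu)_{0\le t<E}$ is a mixture, with total weight at most one, of the vectors $\pm(e^{-\lambda t})_{0\le t<E}/(1+\sqrt{E(e^\lambda-1)})$ with $0<\lambda<\lambda_0$. It lies in their convex hull. By Carath\'eodory's theorem, $E+1$ of them suffice.
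\end{proof}

\section{Proof of Auxiliary Lemmas}\label{ap:aux}
\begin{lemma}\label{lem:pot}
Let $x_-\le x_+$ be the roots of $x\sqrt{1-x^2}=\beta$ in $[0,1]$.
\begin{enumerate}
\item[(i)] We have $u_\beta=\ell(\beta)$ on $[x_-,x_+]$ and $\int_0^1xp_\beta(x)\,dx=\beta$. The function $\ell$ is continuous and increasing, $\pi\beta\le\ell(\beta)\le4\beta$, and $\ell(\frac12)=\ell_*$.
\item[(ii)] For $z>1$, we have $u_\beta(z)=2\int_z^\infty\operatorname{arsinh}\frac\beta{x\sqrt{x^2-1}}\,dx\in[2\beta/z,\pi\beta/z]$. On a region $t/\kappa\ge1+c$, the function $W=\kappa u_\beta(t/\kappa)$ satisfies $|\partial_\kappa W|\le C\beta$ and $|\partial_tW|\le C\beta\kappa^2/t^2$.
\item[(iii)] The function $\Psi$ is nondecreasing and $\gamma$-Lipschitz in $\Lambda$. Moreover,
\[
\frac{\bar\Lambda}{2r}\le\Psi\le\gamma\bar\Lambda\le\frac{\bar\Lambda}r,\qquad
\Psi\ge\gamma\bar\Lambda-\frac{C\bar\Lambda^3}{k^2},\qquad
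\gamma\log\big(r(2+\bar\Lambda)\big)\le2+\log(1+\Psi).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $p_\beta=\int_0^\beta\omega_{\beta'}\,d\beta'$, where $\omega_\beta(x)=\frac2\pi[(x^2-x_-^2)(x_+^2-x^2)]^{-1/2}$ on $(x_-,x_+)$ and $\omega_\beta=0$ elsewhere. Under $\tau=x^2$, the measure $x\omega_\beta\,dx$ becomes the arcsine probability law on $[x_-^2,x_+^2]$. This gives the first moment of $p_\beta$.

Let $V_\beta(z)=\int\cG(z,x)\omega_\beta(x)\,dx$, which vanishes at $0$ and at $\infty$. Since $\partial_z\cG=-2x/(z^2-x^2)$, the Cauchy transform of the arcsine law shows that $V_\beta'=0$ on $(x_-,x_+)$, and
\[
V_\beta'(z)=\pm2\big[z^2(z^2-1)+\beta^2\big]^{-1/2}
\]
elsewhere, with the plus sign for $z<x_-$ and the minus sign for $z>x_+$. Hence $V_\beta$ attains its maximum on all of $[x_-,x_+]$, with value
\[
v(\beta)=2\int_0^{\pi/2}(x_+^2-x_-^2\sin^2\theta)^{-1/2}d\theta\in\big[\pi,\ \pi(1-4\beta^2)^{-1/4}\big].
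\]
The intervals $[x_-,x_+]$ shrink as $\beta$ grows. So $v$ is increasing, and $u_\beta=\int_0^\beta V_{\beta'}\,d\beta'$ attains its maximum $\ell(\beta)=\int_0^\beta v$ on $[x_-,x_+]$. Direct integration gives $\ell(\frac12)=\int_0^1\cG(2^{-1/2},x)\,dx=\ell_*<2$. Convexity of $\ell$ completes (i).

Integrating the formula for $V_\beta'$ in $z$ and $\beta$ gives the identity in (ii). It implies $u_\beta(z)\le2\beta\arcsin(1/z)\le\pi\beta/z$ and $|u_\beta'(z)|\le2\beta/(z\sqrt{z^2-1})$, and hence the bounds on $W$. The lower bound on $u_\beta$ follows from $\cG(z,x)\ge2x/z$.

For (iii), note that $d\Psi/d\Lambda=V_\beta(r)/v(\beta)\in[0,\gamma]$ when $\Lambda<k\ell_*$. The first chain of inequalities now follows from (i) and (ii). The second inequality follows from $u_\beta(r)\ge\pi\gamma\beta-C\beta^3$ and $\ell(\beta)\le\pi\beta+C\beta^3$. The third follows from $r(2+\bar\Lambda)\le2r^2(1+\Psi)$ and $\gamma\le1/r$.
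\end{proof}

\begin{lemma}\label{lem:nodes}
Let $S$ and $B$ be as in \eqref{eq:S}, and let $D=2+\kappa\beta$.
\begin{enumerate}
\item[(i)] We have $\sum_{s\in S}s\le\kappa D$, and $|\log B(t)+\kappa u_\beta(t/\kappa)|\le2\cG(t,\kappa)$ for $t>\kappa$.
\item[(ii)] For $s\in S$, we have $1/|B'(s)|\le CsD^4e^{\kappa\ell(\beta)}$.
\item[(iii)] For integers $1\le t\le\kappa$ other than $\lceil\kappa x_+\rceil$, we have $|B(t)|\le CD^4e^{-\kappa\ell(\beta)}$. If $\beta=\frac12$, then $S=\{1,\dots,\kappa\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $p_\beta\le1$, the difference $\mu([0,t])-|S\cap[0,t]|$ lies in $[0,2]$. So $\mu$ and the counting measure of $S$ differ by at most $2$ on every interval. Integrating over level sets, every nonnegative unimodal function $\Theta$ on $[0,\kappa]$ satisfies
\begin{equation}\label{eq:disc}
\Big|\sum_{s\in S}\Theta(s)-\int\Theta\,d\mu\Big|\le2\sup\Theta .
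\end{equation}
The choices $\Theta(x)=x$ and $\Theta=\cG(t,\cdot)$ give (i). Next, $p_\beta(x)\le\beta/(x\sqrt{1-x^2})$ implies
\begin{equation}\label{eq:mass}
\mu([(1-\theta)t,t])\le\kappa\beta\int_{1-\theta}^1\frac{dx}{x\sqrt{1-x^2}}\le4D\sqrt\theta\qquad(t>0,\ 0<\theta\le\tfrac12).
\end{equation}
Put $U=\log(64D^2)$.

(ii) If $s<s'$ lie in $S$, then $\mu([s-1,s'])>1$. By \eqref{eq:mass}, $(s'-s+1)/s'\ge1/(16D^2)$, and so $\cG(s,s')\le U$. Applying \eqref{eq:disc} to $\min\{\cG(s,\cdot),U\}$ gives $\sum_{s'\ne s}\cG(s,s')\le\kappa\ell(\beta)+2U$. The left side equals $-\log(2s|B'(s)|)$.

(iii) We may assume $t\notin S$. Then $\mu([t-1,t])<1$, so $(t-1,t)$ meets $(\kappa x_-,\kappa x_+)$. As $t\ne\lceil\kappa x_+\rceil$, we get $t/\kappa\in[x_-,x_+]$, and hence $\int\cG(t,\cdot)\,d\mu=\kappa\ell(\beta)$. For $y\ge U$, the set $\{\cG(t,\cdot)>y\}$ is an interval whose endpoints have ratio at least $1-4e^{-y}$. By \eqref{eq:mass}, its measure is at most $8De^{-y/2}$. So truncating $\cG(t,\cdot)$ at $U$ lowers its integral by at most $2$. Now \eqref{eq:disc} gives $-\log|B(t)|\ge\kappa\ell(\beta)-2-2U$. The last assertion holds because $p_{1/2}\equiv1$.
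\end{proof}

\begin{lemma}\label{lem:mat}
For symmetric matrices $X,Y$ with spectra in $[0,2]$ and for real $y$,
\[
\|\Phi_{\ii y}(X)\|\le C(1+|y|),\qquad\|\Phi_{\ii y}(X)-\Phi_{\ii y}(Y)\|\le C(1+y^2)\|X-Y\|.
\]
\end{lemma}
\begin{proof}
By continuity, we may assume $X,Y\succ0$. Write
\begin{equation}\label{eq:Phi}
\Phi_z(x)=1+x+x^2+x^3+\Xi(x)\int_0^zx^{2+v}\,dv,\qquad
\Xi(x)=\frac{x^2\log x}{x-1}=\int_0^\infty\frac{x^2\,d\tau}{(x+\tau)(1+\tau)}.
\end{equation}
This gives the first bound. Let $Z=X-Y$ and $R_X=X(X+\tau I)^{-1}$, so that $\|R_X\|\le2/(2+\tau)$. The identities
\[
XR_X-YR_Y=R_XZ+(I-R_X)ZR_Y,\qquad Y(\log X-\log Y)X=\int_0^\infty R_YZR_X\,d\tau
\]
give $\|\Xi(X)-\Xi(Y)\|\le C\|Z\|$ and $\|Y(\log X-\log Y)X\|\le2\|Z\|$. By Duhamel's formula,
\[
X^{2+\ii y}-Y^{2+\ii y}=ZX^{1+\ii y}+Y^{1+\ii y}Z+\ii\int_0^yY^{\ii(y-v)}\,Y(\log X-\log Y)X\,X^{\ii v}\,dv,
\]
which has norm at most $(4+2|y|)\|Z\|$. Substituting into \eqref{eq:Phi} gives the second bound.
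\end{proof}

\end{document}
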